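# Provable Hardness of Turning Privacy into Gentleness

Claude

*Autonomous unpublished manuscript*

## Abstract

When quantum data must be reused, it should be measured gently. Aaronson and Rothblum showed that every classical $\varepsilon$-differentially private (DP) algorithm on $N$ bits can be run as a measurement that damages product states by only $O(\varepsilon\sqrt N)$. They left open whether an efficient private algorithm always yields an *efficient* gentle measurement. We show that it does not, under the learning with errors (LWE) assumption. We construct a polynomial-time algorithm that is $N^{-1+\gamma}$-DP, for arbitrarily small $\gamma>0$, and for which every polynomial-size implementation causes damage at least $1/2-o(1)$. Constant damage remains unavoidable when the output distribution is only approximated, and a black-box version of the separation holds unconditionally. Our approach has a parallel in membership inference privacy, where moments over random subsets replace worst-case sensitivity. The same idea gives an efficient gentle wrapper for private algorithms with numerical output and a known covariance bound.

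## 1 Introduction

Quantum states are often costly to prepare, and unknown states cannot be copied. Applications such as quantum money, quantum advice and coherent subroutines therefore depend on *gentle* measurements, which extract information while leaving the state nearly intact.

Aaronson and Rothblum (2019) found a general source of such measurements. By their Theorem 5(2), the output distribution of any classical $\varepsilon$-DP algorithm on $N$ bits can be produced by a measurement that moves every product state by $O(\varepsilon\sqrt N)$ in trace distance. Every DP algorithm with $\varepsilon\ll1/\sqrt N$ thus has a gentle counterpart.

Their construction prepares the superposition $\sum_y\sqrt{\mathbb P(\mathcal A(x)=y)}\,|y\rangle$ with no leftover workspace. This task, called QSampling, is not known to be easy when $\mathcal A$ is efficient. Aaronson and Rothblum (Sections 1.3, 7 and 8) left open whether the obstacle is real:

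> *Is there a polynomial-time $\varepsilon$-DP algorithm, with $\varepsilon\ll1/\sqrt N$, that has no polynomial-time gentle implementation on product states?*

Hardness of QSampling does not answer this question, since an implementation might work in a different way. For example, an algorithm that ignores its input has an efficient and perfectly gentle implementation, however hard its output is to QSample.

We answer the question with an argument that has a parallel in membership inference privacy (Izzo et al., 2022). A guarantee that holds on average over the output is controlled by a *central moment* over random subsets of the data, and this moment, unlike the sensitivity used in DP, can be estimated by resampling. We show that gentleness is such a guarantee. Every efficient gentle measurement therefore passes an efficient resampling test, and we design a private algorithm for which passing the test breaks LWE.

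*Our contributions* are the following.

- We show that gentleness is governed by the second central moment of the vector that a measurement leaves in its workspace.
- Under LWE, we give a pure DP algorithm with no efficient gentle implementation, even an approximate one. The algorithm is uniform and has no trusted key. Its privacy is unconditional, and the exponent of its privacy parameter is nearly optimal.
- We prove an unconditional $2^{N^{\Omega(1)}}$ query lower bound for black-box conversions from privacy to gentleness.
- We give an efficient wrapper that makes numerical DP estimates gentle on average without QSampling the base algorithm.

## 2 Related Work

**Calibrating Noise to Moments.** Izzo et al. (2022) run an algorithm on a random half of a dataset, estimate the central moments of its output over random splits, and add noise at that scale to defeat membership inference. We borrow the wrapper design and its moment criterion, and our resampling test resembles their estimation of moments, although our proofs do not invoke their theorems. Related calibrations appear in Bassily and Freund (2016), Feldman and Steinke (2018), and Xiao and Devadas (2023).

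**Gentle Measurement.** Aaronson and Rothblum (2019) give conditions under which their conversion is efficient. One case is the estimation of an acceptance probability (their Theorem 7). Later work studies the number of copies needed for locally gentle estimation (Butucea et al., 2026) and the accumulation of damage in shadow tomography (Chen et al., 2026). We know of no earlier computational separation between privacy and gentleness.

Two of our quantum tools have established origins. Comparing distributions through the overlap of quantum states is due to Aharonov and Ta-Shma (2003). Certifying a channel from two complementary bases is due to Hofmann (2005).

**Cryptographic Barriers.** The closest earlier result is the computational separation of DP from replicability by Bun et al. (2023). From it we take the idea that rerandomizing a randomly chosen ciphertext is private. Their separation concerns classical algorithms with shared randomness and an honestly generated key. They instantiate it from quadratic residuosity, which quantum computers break. We need to handle arbitrary quantum circuits, and we need pure DP on every input, including inputs that contain malformed keys.

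We use the rerandomization of Regev (2009), and the lattice dichotomy that Brakerski and Döttling (2018) use for oblivious transfer. Their guarantee is in total variation, which does not suffice for pure DP. We obtain a pointwise guarantee from a deterministic extractor for lines, in the spirit of Gabizon and Raz (2008).

## 3 Gentleness as a Moment Bound

This section relates gentleness to moments and states the main theorems. The main text gives sketches, and Appendix A contains the full proofs.

### 3.1 Notation

An algorithm $\mathcal A$ on $\{0,1\}^N$ is $\varepsilon$-DP if changing one input bit changes the probability of each output by a factor of at most $e^\varepsilon$. We write $\mathrm{TV}$ for total variation distance and $\|\cdot\|_{\rm tr}$ for half the trace norm. For a random vector $\theta$, we write $\mathrm{Var}(\theta)=\mathbb E\|\theta-\mathbb E\theta\|^2$.

A *measurement* $\mathcal M$ is a circuit of one- and two-qubit gates on $N$ data qubits and some ancillas. Designated ancillas are then measured to give an outcome $y$, and the other ancillas are discarded. Circuits with random coins or intermediate measurements can be put in this form with polynomial overhead. On input $\rho$, the final state of the data qubits given $y$ is $\rho_y$. We write $\mathcal M(x)$ for the outcome on input $|x\rangle$.

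### 3.2 Theoretical Motivation

Identify a string with a subset of $[N]$. Then $|+\rangle^{\otimes N}$ is a superposition of all subsets, and it is damaged by anything that learns which elements belong to the subset. This resembles a membership inference game, except that the attacker sees the discarded workspace as well as the outcome.

A DP algorithm may hide information by throwing away its random coins. A gentle measurement cannot, so its whole workspace must be nearly the same for most subsets. In short:

> *Gentleness requires a small central moment of the entire workspace, and this moment can be estimated efficiently.*

### 3.3 Definition and Characterization

**Definition 1.** The *damage* of $\mathcal M$ on $\rho$ is $\mathbb E_y\|\rho_y-\rho\|_{\rm tr}$. The measurement *$\eta$-approximates* $\mathcal A$ if $\mathrm{TV}(\mathcal M(x),\mathcal A(x))\le\eta$ for all $x$.

Aaronson and Rothblum call $\mathcal M$ $(\alpha,\delta)$-gentle if $\|\rho_y-\rho\|_{\rm tr}\le\alpha$ with probability at least $1-\delta$. This implies damage at most $\alpha+\delta$, so our lower bounds apply to their definition.

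Choose $J\subseteq[N]$ and fix the data bits outside $J$ to classical values. The circuit becomes an isometry $V$ from the qubits in $J$ to all of its qubits. For $x\in\{0,1\}^J$, define the *residue*
$$\theta(x)=(\langle x|\otimes I)\,V|x\rangle .$$
This is a vector of norm at most one on the remaining qubits, which include the outcome register. The next two propositions show that a small moment of $\theta$ is sufficient and necessary for small damage.

**Proposition 2.** *Let $J=[N]$ and suppose $V|x\rangle=|x\rangle\otimes\theta(x)$ for all $x$. Then the damage on any state $\rho$ is at most $\sqrt{\mathrm{Var}(\theta(x))}$, where $x$ is drawn with probability $\langle x|\rho|x\rangle$.*

**Proposition 3.** *Suppose $\mathcal M$ has damage at most $\alpha$ on all products of the states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. For every $J$, every setting of the other bits, and uniform $x\in\{0,1\}^J$,*
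$$\mathbb E\|\theta(x)\|^2\ge1-\alpha\qquad\text{and}\qquad\mathrm{Var}(\theta(x))\le\alpha .$$

*Proof sketch.* In Proposition 2, the variance equals the average infidelity of a purification. For Proposition 3, expand $V$ in Pauli operators. The standard basis controls the bit flips, and the Hadamard basis controls the phase flips. The phase flips are the nonconstant Fourier coefficients of $\theta$. ∎

The moment can be tested using two samples.

**Corollary 4 (Resampling test).** *There is a test that takes fixed bits $K$ and strings $x,x'\in\{0,1\}^J$, runs the circuit of $\mathcal M$ once with $O(N)$ further gates, and returns a number in $\{-1,0,1\}$. Its mean $T(K,x,x')$ has the following properties.*

1. *Under the hypothesis of Proposition 3, $\mathbb E\,T(K,x,x')\ge1-2\alpha$ for every $K$ when $x,x'$ are independent and uniform.*
2. *For all inputs, $T(K,x,x')\le\sqrt{1-\mathrm{TV}(\mathcal M(K,x),\mathcal M(K,x'))^2}$.*

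*Proof sketch.* Interference between the inputs $x$ and $x'$ estimates $\mathrm{Re}\langle\theta(x),\theta(x')\rangle$. ∎

If a pair $(x,x')$ merely *looks* uniform, an efficient gentle measurement must therefore give *statistically* close outcomes on $x$ and $x'$, on average. We will see that efficient DP algorithms are under no such constraint.

### 3.4 Relation to Differential Privacy

**Assumption (LWE).** Let $k$ range over powers of two, let $q=k^{26}$, and let $s\in\mathbb Z_q^k$ be uniform. An LWE sample is $(a,\langle s,a\rangle+e)$, where $a\in\mathbb Z_q^k$ is uniform and $e$ is an independent $\mathcal N(0,k)$ variable rounded to the nearest integer. We assume that polynomial-size quantum circuits have advantage $o(1)$ in distinguishing polynomially many such samples from uniform elements of $\mathbb Z_q^{k+1}$.

This is decisional LWE with a polynomial modulus. It follows from the worst-case hardness, for quantum circuits, of approximating standard lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017).

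**Theorem 5.** *Fix a rational $\gamma\in(0,1/2)$ and let $\varepsilon=N^{-1+\gamma}$. There is a uniform polynomial-time classical algorithm $\mathcal A$ on $\{0,1\}^N$ with the following properties.*

1. *$\mathcal A$ is $\varepsilon$-DP. It therefore has an implementation with damage $O(N^{-1/2+\gamma})$ on product states.*
2. *Assume LWE and fix $\eta\in[0,1/2)$. Every polynomial-size family of measurements that $\eta$-approximates $\mathcal A$ has damage at least*
$$\tfrac12-\sqrt{\eta(1-\eta)}-o(1)$$
*on some product of the states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$.*

The exponent $-1$ cannot be lowered. If $\varepsilon=o(1/N)$, then ignoring the data and returning $\mathcal A(0^N)$ is an $o(1)$-approximation with no damage.

For conversions that treat the algorithm as a black box, no assumption is needed.

**Theorem 6.** *Fix $\gamma,\varepsilon,\eta$ as above and a constant $\alpha<\frac12-\sqrt{\eta(1-\eta)}$. There is a polynomial-time algorithm $\mathcal A^F$, making at most one query to an oracle $F$, with the following property. Suppose that whenever $\mathcal A^F$ is $\varepsilon$-DP, the oracle measurement $\mathcal M^F$ $\eta$-approximates it and has damage at most $\alpha$ on product states. Then $\mathcal M$ makes $2^{\Omega(N^{\gamma/10})}$ quantum queries.*

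*Proof sketch.* Records and outputs have hidden colors, and the oracle maps a record to a random output of the same color. Applying it to a random record, with occasional dummy outputs, is private. Two monochromatic datasets of opposite colors look uniform but give nearly disjoint outputs. This contradicts Corollary 4. ∎

## 4 A Private Algorithm with No Efficient Gentle Version

We now construct the algorithm of Theorem 5. Its privacy rests on the following observation.

**Lemma 7.** *Suppose a channel $R$ and a distribution $Q$ satisfy $R(y\mid z)\le C\,Q(y)$ for all $y,z$. Given $z_1,\dots,z_n$, sample from $Q$ with probability $\beta$, and otherwise from $R(\cdot\mid z_i)$ for uniform $i$. Changing one $z_i$ changes each output probability by a factor of at most $e^{C/(\beta n)}$.*

*Proof.* The probability of $y$ is at least $\beta Q(y)$, and it changes by at most $CQ(y)/n$. ∎

Our channel rerandomizes a ciphertext under a key that is itself read from the data. If the lattice generated by the key has no short vector, rerandomization gives the domination that Lemma 7 needs. We cannot check this condition efficiently, so we add a mask that hides the result whenever a short vector exists.

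Let $k$ be the largest power of two that is at most $N^{\gamma/10}$. Let $n$ be the largest power of two that is at most $N/k^4$. Set
$$q=k^{26},\quad p=k^{13},\quad m=k^2,\quad S=q^2/k^4,\quad \beta=k^{-5},\quad L=(k+1)\log_2q .$$
We assume throughout that $k$ exceeds a sufficiently large constant. For smaller inputs the algorithm returns a constant. In particular, $L\le k^2$ and $(m+1)L\le k^4$.

A *record* is an element of $\mathbb Z_q^k\times\mathbb Z_q$, written with $L$ bits. A *key* is a pair $(G,b)\in\mathbb Z_q^{k\times m}\times\mathbb Z_q^m$, written with $mL$ bits.

The mask uses a distribution $\nu$ on $\mathbb Z_q$. With probability $\beta$, a draw from $\nu$ is uniform. Otherwise it is the sum of two independent uniform elements of $\{0,\dots,q/16-1\}$. For $u\in\mathbb Z_q^m$, let
$$h(u)=\mathbb 1\Big\{\big(\textstyle\sum_iu_i^2\bmod p\big)\ge p/2\Big\}.$$
This is well defined because $p$ divides $q$.

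**Algorithm 1: Masked rerandomization**

*Input:* $N$ bits, read as $mL$ key blocks of $n$ bits each, followed by $n$ records. Any remaining bits are ignored.

1. For each key block, take a fresh uniform bit with probability $\beta$, and otherwise take the bit at a uniform position of the block. These bits form a key $(G,b)$.
2. If $G$ has rank less than $k$ modulo 2, return $(G,b)$ and stop.
3. With probability $\beta$, let $\tilde z$ be a uniform element of $\mathbb Z_q^{k+1}$. Otherwise choose one of the $n$ records $(a,c)$ uniformly and set
$$\tilde z=(a+Gr,\;c+\langle b,r\rangle+\xi).$$
Here $r_1,\dots,r_m$ are independent copies of $\mathrm{Bin}(S,1/2)-S/2$, and $\xi$ is uniform on $\{0,\dots,q/8-1\}$.
4. For each of the $L$ bits $\mu$ of $\tilde z$, draw a fresh $u\sim\nu^m$ and a fresh uniform $t\in\mathbb Z_q^k$, and form
$$\mathrm{Mask}_G(\mu)=(u+G^\top t,\;\mu\oplus h(u)).$$
5. Return $(G,b)$ and the $L$ masked bits.

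Every distribution above can be sampled exactly with polynomially many fair coins.

Write $\Lambda=\{G^\top t:t\in\mathbb Z_q^k\}\subseteq\mathbb Z_q^m$. We take absolute values and norms using representatives in $(-q/2,q/2]$. Call $v\in\Lambda$ *short* if $0<\|v\|_\infty\le k^3$.

**Lemma 8.** *Suppose $G$ has rank $k$ modulo 2 and $\Lambda$ has no short vector. For every $b$ and every record $(a,c)$, the vector $(a+Gr,\,c+\langle b,r\rangle+\xi)$ takes each value with probability at most $16\,q^{-(k+1)}$.*

**Lemma 9.** *Suppose $\Lambda$ has a short vector, and let $U$ be a uniform bit. For every bit $\mu$ and every $y$,*
$$\mathbb P(\mathrm{Mask}_G(\mu)=y)\le e^{2/k^2}\,\mathbb P(\mathrm{Mask}_G(U)=y).$$

*Proof sketch.* In Lemma 8, every nontrivial Fourier coefficient of $Gr$ is tiny. In Lemma 9, the first component of the mask cannot locate $u$ along a line in the short direction. A Gauss sum estimate shows that $h$ is nearly balanced on *every* such line. ∎

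Together these lemmas give privacy for all keys. For a random key, the mask loses almost no information.

**Lemma 10.** *Draw $m+2n$ LWE samples with a common secret. Let $K$ encode the first $m$ as a key, repeating each bit $n$ times and setting the unused bits to zero. Let $x$ consist of the next $n$ samples. Let $x'$ consist of the last $n$, with $q/2$ added to their last coordinates. Then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{TV}(\mathcal A(K,x),\mathcal A(K,x'))=1-o(1).$$

*Proof sketch.* An unbounded decoder can remove the masks and decrypt. The rerandomization noise can wrap around the modulus in the worst case, but its second moment is at most $q^2/k$. ∎

Theorem 5 follows by running the resampling test on $(K,x,x')$. If the damage were small, the test would distinguish LWE samples from uniform ones.

## 5 Guaranteeing Gentleness via Noise Addition

The moment criterion also has a constructive use. Suppose $\mathcal A$ outputs a vector in $\mathbb R^D$, to finite precision, and that we want an estimate of its mean $f(x)=\mathbb E\,\mathcal A(x)$. We assume that $\mathrm{Cov}(\mathcal A(x))\preceq I$ for all $x$. Any other known positive definite bound reduces to this one by a linear change of coordinates, which makes the noise non-isotropic.

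For an integer $B\ge1$, define amplitudes on the grid $\frac1B\mathbb Z$ by
$$\chi(\xi)=B^{-1/2}\cos(\pi\xi/2)\,\mathbb 1\{|\xi|<1\}.$$
This is a discrete form of the cosine noise used by Chen et al. (2026).

**Algorithm 2: Gentleness via noise addition**

1. Draw $B$ independent classical seeds for $\mathcal A$. Let $\hat f(x)$ be the average of the $B$ corresponding outputs, rounded coordinatewise to the grid.
2. Prepare an output register in the state $\chi^{\otimes D}$.
3. Reversibly compute $\hat f(x)$, add it to the output register, and uncompute it.
4. Measure the output register and return the result.

**Theorem 11.** *For a polynomial-time $\mathcal A$ as above, Algorithm 2 has size $\mathrm{poly}(N,D,B)$. On input $|x\rangle$, it estimates $f(x)$ with root mean squared error at most $\sqrt D+2\sqrt{D/B}$. If the standard-basis distribution of $\rho$ satisfies $\mathrm{Var}(f(x))\le\sigma^2$, then the damage on $\rho$ is at most*
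$$\frac{\pi}{\sqrt2}\Big(\sigma+2\sqrt{D/B}\Big).$$
*In particular, if $\mathcal A$ is $\varepsilon$-DP with $1/N\le\varepsilon\le1$, then $B=\lceil4D/(N\varepsilon^2)\rceil$ gives damage at most $5\varepsilon\sqrt N$ on all product states.*

*Proof sketch.* The residue is a Lipschitz function of $\hat f(x)$, so Proposition 2 applies. With its seeds fixed, $\hat f$ may have large sensitivity, but only its variance enters the bound. ∎

**When Does Privacy Give Efficient Gentleness?** The covariance bound guarantees error $\sqrt D$ for the base algorithm, and Theorem 11 essentially preserves this guarantee. The wrapper works because $f(x)$ can be computed by repetition. In Algorithm 1, the output distribution depends on a decrypted quantity that no efficient procedure can compute.

## 6 Discussion

Privacy implies gentleness on product states, but under LWE this implication does not preserve efficiency. The reason is that gentleness is a moment condition that can be tested by resampling, whereas the privacy of an algorithm can rest on structure that is computationally hidden.

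**Limitations.** Theorem 5 is conditional. Some complexity assumption is needed, because efficient exact counting would allow QSampling one output bit at a time. Algorithm 1 was designed as a counterexample, and we have not optimized its exponents. The wrapper needs a known covariance bound and changes the output distribution. It also controls damage only on average over outcomes.

**Future Work.** It would be useful to identify the weakest assumption that gives Theorem 5, and in particular to decide whether the hardness of statistical zero knowledge suffices. Another question is whether the wrapper can adapt to an unknown, data-dependent covariance without a loss that grows with $D$.

## A Deferred Proofs

### A.1 The moment criterion

**Proof of Proposition 2.** Let $P(x)=\langle x|\rho|x\rangle$. A purification of $\rho$ has the form $\Psi=\sum_x\sqrt{P(x)}\,|x\rangle|r_x\rangle$ with unit vectors $r_x$. Hence
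$$(\langle\Psi|\otimes I)V\Psi=\sum_xP(x)\theta(x)=\mathbb E\theta .$$
Measure all ancillas in the standard basis. This gives an outcome $w$, which determines $y$, and a pure state $\Psi_w$. The displayed identity gives $\mathbb E_w|\langle\Psi,\Psi_w\rangle|^2=\|\mathbb E\theta\|^2$. Since each $\theta(x)$ is a unit vector,
$$\mathbb E_w\big\||\Psi_w\rangle\langle\Psi_w|-|\Psi\rangle\langle\Psi|\big\|_{\rm tr}^2=1-\|\mathbb E\theta\|^2=\mathrm{Var}(\theta).$$
Discarding the purifying system and forgetting everything in $w$ except $y$ cannot increase the mean trace distance. Jensen's inequality gives the claim. ∎

**Proof of Proposition 3.** Expand $V$ in Pauli operators on $J$:
$$V=\sum_{a,b\in\{0,1\}^J}X^aZ^b\otimes v_{a,b},$$
where the $v_{a,b}$ are vectors on the remaining qubits. Taking the normalized trace of $V^\dagger V=I$ gives $\sum_{a,b}\|v_{a,b}\|^2=1$.

Let $\psi$ be a standard or Hadamard basis state on $J$. Together with the fixed bits, it forms an input on which the damage is at most $\alpha$. Projecting the qubits in $J$ onto $\psi$ after the measurement therefore succeeds with probability at least $1-\alpha$. That is,
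$$\|(\langle\psi|\otimes I)V\psi\|^2\ge1-\alpha. \tag{1}$$
For $\psi=|x\rangle$, the vector in (1) is $\theta(x)=\sum_b(-1)^{b\cdot x}v_{0,b}$. Averaging over $x$ and using Parseval's identity gives
$$\mathbb E\|\theta(x)\|^2=\sum_b\|v_{0,b}\|^2\ge1-\alpha .$$
For the Hadamard basis state indexed by $x$, the vector in (1) is $\sum_a(-1)^{a\cdot x}v_{a,0}$. In the same way, $\sum_a\|v_{a,0}\|^2\ge1-\alpha$. Therefore
$$\mathrm{Var}(\theta(x))=\sum_{b\ne0}\|v_{0,b}\|^2\le1-\sum_a\|v_{a,0}\|^2\le\alpha .\qquad\blacksquare$$

**Proof of Corollary 4.** Write $K$ on the data qubits outside $J$, and prepare a control qubit in the state $|+\rangle$. XOR $x$ into the initially zero register $J$ if the control is 0, and XOR $x'$ if it is 1. Apply the unitary part of $\mathcal M$, repeat the controlled XOR, and measure $J$.

If the result is nonzero, return 0. Otherwise the unnormalized state is $(|0\rangle\theta(x)+|1\rangle\theta(x'))/\sqrt2$. In this case, measure the control in the Hadamard basis and return the corresponding sign. The mean is
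$$T(K,x,x')=\mathrm{Re}\langle\theta(x),\theta(x')\rangle .$$

For independent uniform $x,x'$, Proposition 3 gives
$$\mathbb E\,T=\|\mathbb E\theta\|^2=\mathbb E\|\theta\|^2-\mathrm{Var}(\theta)\ge1-2\alpha .$$

For the second claim, let $P$ and $P'$ be the two outcome distributions, and let $\Pi_y$ project onto outcome $y$. We have $\|\Pi_y\theta(x)\|^2\le P(y)$ and $\|\Pi_y\theta(x')\|^2\le P'(y)$. Two applications of Cauchy–Schwarz give
$$T\le\sum_y\sqrt{P(y)P'(y)}\le\Big(\sum_y\min(P,P')\Big)^{1/2}\Big(\sum_y\max(P,P')\Big)^{1/2}=\sqrt{1-\mathrm{TV}(P,P')^2}.\qquad\blacksquare$$

### A.2 Analysis of Algorithm 1

**Proof of Lemma 8.** First, $t\mapsto G^\top t$ is injective. To see this, write a nonzero $t$ as $2^jt'$, where $2^j<q$ and $t'$ has an odd entry. If $G^\top t=0$ modulo $q$, then $G^\top t'=0$ modulo 2, which contradicts the rank assumption.

Since $\Lambda$ has no short vector, for each $t\ne0$ some coordinate $\omega$ of $G^\top t$ satisfies $k^3<|\omega|\le q/2$. We use the independence of the $r_i$ and the bound $|\cos z|\le e^{-z^2/2}$ for $|z|\le\pi/2$ to obtain
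$$\big|\mathbb E\,e^{2\pi i\langle t,Gr\rangle/q}\big|\le|\cos(\pi\omega/q)|^S\le\exp\Big(-\frac{\pi^2Sk^6}{2q^2}\Big)=e^{-\pi^2k^2/2}\le q^{-k}.$$
By Fourier inversion, $Gr$ takes each value with probability at most $q^{-k}(1+q^k\cdot q^{-k})=2q^{-k}$. Given $r$, the noise $\xi$ makes each value of the last coordinate have probability at most $8/q$. Multiplying these bounds proves the lemma. ∎

**Proof of Lemma 9.** Let $v\in\Lambda$ be short, so that $1\le\|v\|_2^2\le k^8$ and $\|v\|_1\le k^5$.

*Step 1: the noise is nearly constant along $v$.* The mass function of the sum of the two uniform variables changes by at most $(16/q)^2$ between adjacent points of $\mathbb Z_q$. Also $\nu\ge\beta/q$ everywhere. Adjacent values of $\nu$ therefore have ratio at most $1+256/(\beta q)=1+256k^{-21}$.

For $0\le j<p$, the shift $jv$ consists of at most $pk^5=k^{18}$ unit steps. Hence, for all $u$,
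$$\nu^m(u+jv)\le e^{256/k^3}\nu^m(u)\le e^{1/k^2}\nu^m(u). \tag{2}$$

*Step 2: $h$ is nearly balanced along $v$.* Let $\varphi:\mathbb Z_p\to\{\pm1\}$ equal $1$ exactly on $\{0,\dots,p/2-1\}$. Then $(-1)^{h(u)}=\varphi(\|u\|_2^2)$. The normalized Fourier coefficients $\hat\varphi(\omega)$ vanish for even $\omega$. For odd $\omega$ with $|\omega|<p/2$, summing a geometric series gives
$$|\hat\varphi(\omega)|=\frac{2}{p\,|\sin(\pi\omega/p)|}\le\frac1{|\omega|}.$$
Thus $\sum_\omega|\hat\varphi(\omega)|\le2+\ln p$.

For any integers $c_2,c_1,c_0$, expanding the square and grouping by the difference $\delta$ of the two indices gives
$$\Big|\frac1p\sum_{j=0}^{p-1}e^{2\pi i(c_2j^2+c_1j+c_0)/p}\Big|^2\le\frac{|\{\delta\in\mathbb Z_p:2c_2\delta=0\}|}{p}=\frac{\gcd(2c_2,p)}{p}.$$
Modulo $p$, the quantity $\omega\|u+jv\|_2^2$ is such a quadratic in $j$, with $c_2=\omega\|v\|_2^2$. Since $\omega$ is odd and $p$ is a power of two, $\gcd(2c_2,p)\le2\|v\|_2^2\le2k^8$. For every $u$, it follows that
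$$\Big|\frac1p\sum_{j=0}^{p-1}(-1)^{h(u+jv)}\Big|\le(2+\ln p)\sqrt2\,k^{-5/2}\le k^{-2}. \tag{3}$$

*Step 3: averaging over a coset.* Write $y=(w,g)$. The vector $G^\top t$ is uniform on $\Lambda$, and shifting by $jv$ permutes the coset $w+\Lambda$. Using (2) and (3),
$$
\begin{aligned}
\mathbb P(\mathrm{Mask}_G(\mu)=(w,g))
&=\frac1{|\Lambda|}\sum_{u\in w+\Lambda}\frac1p\sum_{j=0}^{p-1}\nu^m(u+jv)\,\mathbb 1\{h(u+jv)=g\oplus\mu\}\\
&\le e^{1/k^2}(1+k^{-2})\cdot\frac1{2|\Lambda|}\sum_{u\in w+\Lambda}\nu^m(u).
\end{aligned}
$$
The last factor equals $\mathbb P(\mathrm{Mask}_G(U)=(w,g))$, and $1+k^{-2}\le e^{1/k^2}$. ∎

**Proof of Lemma 10.** The encoded key has $G$ uniform and $b=G^\top s+e$. Call $G$ *good* if $\|G^\top t\|_\infty\ge q/8$ for all $t\ne0$.

For a fixed $t\ne0$, the coordinates of $G^\top t$ are independent and uniform on a nontrivial subgroup of $\mathbb Z_q$. Each has absolute value below $q/8$ with probability at most $1/2$. So $G$ is good except with probability $q^k2^{-m}=o(1)$. A good $G$ has rank $k$ modulo 2, since otherwise $G^\top t=0$ for some nonzero $t\in\{0,q/2\}^k$.

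Consider a run on $(K,x)$ or $(K,x')$. Except with probability $(2mL+1)\beta=O(1/k)$, all of the following hold:

- Step 1 recovers the encoded key.
- Step 3 uses an input record.
- Every $u$ in Step 4 lies in $\{0,\dots,q/8-1\}^m$.

When $G$ is good, each coset of $\Lambda$ meets this box in at most one point. The output then determines every $u$, and hence determines $\tilde z=(\tilde a,\tilde c)$.

Let $\zeta=0$ for the run on $x$ and $\zeta=1$ for the run on $x'$. If $e_0$ is the error of the chosen record, then
$$\tilde c-\langle s,\tilde a\rangle=\zeta q/2+\xi+e_0+\langle e,r\rangle\pmod q .$$
Each LWE error has second moment at most $2k$. The $r_i$ are independent of the errors and of each other, with mean zero and variance $S/4$. Hence
$$\mathbb E\,(e_0+\langle e,r\rangle)^2\le2k+m\cdot2k\cdot S/4\le q^2/k .$$
By Chebyshev's inequality, $|e_0+\langle e,r\rangle|<q/8$ except with probability $64/k$. In that case $|\tilde c-\langle s,\tilde a\rangle|<q/4$ if and only if $\zeta=0$.

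A function of $s$ and the output therefore recovers $\zeta$ with probability $1-o(1)$, over the samples and the algorithm's coins. For each fixed secret and set of samples, the total variation distance is at least one minus the sum of the two error probabilities. Taking expectations proves the lemma. ∎

### A.3 The separations

**Proof of Theorem 5.** *Privacy.* Each key bit is produced as in Lemma 7, using the identity channel, uniform $Q$, and $C=2$.

Now fix any key that passes Step 2. Let $R$ be the channel that rerandomizes a record and masks the result. Let $Q$ be the law of the masks of $L$ uniform bits. There are two cases.

- If $\Lambda$ has no short vector, Lemma 8 gives $R(\cdot\mid z)\le16Q$, because applying the masking channel preserves pointwise domination.
- If $\Lambda$ has a short vector, apply Lemma 9 to each of the $L\le k^2$ bits. The masks of any fixed $\tilde z$ then have law at most $e^2Q$. Averaging over $\tilde z$ again gives $R(\cdot\mid z)\le16Q$.

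So for every such key, Steps 3 and 4 form an instance of Lemma 7 with $C=16$.

The probability of an output is the product of the probabilities of the key bits and the conditional probability of the rest given the key. One input bit affects at most one of these factors. The privacy parameter is therefore at most
$$\frac{16}{\beta n}\le\frac{32k^9}{N}\le N^{-1+\gamma}.$$
The gentle implementation in the first claim is given by Theorem 5(2) of Aaronson and Rothblum, stated in Section 1.

*Hardness.* Let $\mathcal M$ be a polynomial-size $\eta$-approximation of $\mathcal A$, and let $\alpha$ be its largest damage on the stated product states. Given $m+2n$ challenge samples, form $(K,x,x')$ as in Lemma 10. Run the test of Corollary 4 with $J$ the set of record bits. If it returns $Z$, accept with probability $(1+Z)/2$. Since $N<(2k)^{10/\gamma}$, this circuit has size polynomial in $k$.

If the samples are uniform, then $x$ and $x'$ are independent and uniform given $K$. Hence $\mathbb E Z\ge1-2\alpha$.

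If they are LWE samples, Lemma 10 and the triangle inequality give
$$\mathbb E\,\mathrm{TV}(\mathcal M(K,x),\mathcal M(K,x'))\ge1-2\eta-o(1).$$
The function $z\mapsto\sqrt{1-z^2}$ is concave and decreasing on $[0,1]$. Corollary 4 and Jensen's inequality thus give $\mathbb E Z\le2\sqrt{\eta(1-\eta)}+o(1)$.

Under LWE, the two values of $\mathbb EZ$ differ by $o(1)$. Therefore $1-2\alpha\le2\sqrt{\eta(1-\eta)}+o(1)$, as claimed. ∎

**Proof of Theorem 6.** We use the small-range theorem of Zhandry (2012). Consider an oracle whose values are independent draws from a distribution $P$. Consider also an oracle obtained by drawing $\ell$ independent values from $P$ and assigning each input one of them uniformly and independently. The theorem states that a quantum algorithm with $t$ queries distinguishes the two with advantage $O(t^3/\ell)$.

Keep $k,n,\beta$ from Section 4, and let $F:\{0,1\}^k\times\{0,1\}^{3k}\to\{0,1\}^k$. The algorithm $\mathcal A^F$ reads its first $nk$ bits as records $z_1,\dots,z_n$. With probability $\beta$ it returns a uniform string. Otherwise it returns $F(z_i,r)$ for uniform $i$ and $r$. We compare two experiments.

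- *Uniform experiment.* The function $F$ and the record lists $x,x'$ are independent and uniform.
- *Colored experiment.* Choose independent uniform partitions $(Z_0,Z_1)$ and $(W_0,W_1)$ of $\{0,1\}^k$ into halves. Let $F_0,F_1$ be independent random functions into $W_0,W_1$ respectively, and set $F(z,r)=F_j(z,r)$ for $z\in Z_j$. The records of $x$ are independent uniform draws from $Z_0$, and those of $x'$ from $Z_1$.

In both experiments, given any partitions, the number of $r$ with $F(z,r)=y$ is binomial with mean at most $2\cdot4^k$. By Chernoff and union bounds, all these counts are at most $4\cdot4^k$ with probability $1-o(1)$. On that event, Lemma 7 with $C=4$ shows that $\mathcal A^F$ is $\varepsilon$-DP, so the guarantees on $\mathcal M^F$ apply.

Run the test of Corollary 4, with the unused bits fixed to zero. In the uniform experiment its mean is at least $1-2\alpha-o(1)$. In the colored experiment, the event $W_0$ shows that $\mathrm{TV}(\mathcal A^F(x),\mathcal A^F(x'))\ge1-2\beta$. The mean is then at most $2\sqrt{\eta(1-\eta)}+o(1)$. So the test distinguishes the experiments with constant advantage.

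We now bound this advantage when $\mathcal M$ makes $t$ queries. Given $(Z_0,Z_1)$, a query to $F$ can be simulated with $O(1)$ queries to $F_0$ and $F_1$. Let $\ell=\lceil2^{k/3}\rceil$, and change the colored experiment in four steps.

1. Replace $F_0$ and $F_1$ by their small-range versions. This changes the mean by $O(t^3/\ell)$.
2. Replace their $2\ell$ underlying values by independent uniform strings. Conditioned on being distinct, these values were already a uniform tuple of distinct strings, by symmetry of $(W_0,W_1)$. The change is $O(\ell^2/2^k)$.
3. Replace the two small-range functions by uniform functions, at cost $O(t^3/\ell)$. Now $F$ is uniform and independent of $(Z_0,Z_1,x,x')$.
4. Replace the $2n$ records by uniform strings. As in the second step, the change is $O(n^2/2^k)$.

The result is the uniform experiment. The total change is $O(t^32^{-k/3})+o(1)$, so $t=\Omega(2^{k/9})$. Finally, $k>N^{\gamma/10}/2$. ∎

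### A.4 The wrapper

**Proof of Theorem 11.** The vector $\chi$ has unit norm and fewer than $2B$ nonzero entries, so it can be prepared with $\mathrm{poly}(B)$ gates. The other operations are reversible versions of classical computations of size $\mathrm{poly}(N,D,B)$.

For each $x$, the covariance bound and the rounding error give
$$\big(\mathbb E_{\rm seeds}\|\hat f(x)-f(x)\|^2\big)^{1/2}\le\sqrt{D/B}+\frac{\sqrt D}{2B}\le2\sqrt{D/B}. \tag{4}$$
Each coordinate of the added noise has absolute value below 1. This proves the accuracy claim.

For a grid point $a$, let $\chi_a$ be the translate of $\chi$ by $a$. A shift by one grid step changes at most $2B$ entries, each by at most $\pi/(2B^{3/2})$. By the triangle inequality, $\|\chi_a-\chi_{a'}\|\le(\pi/\sqrt2)|a-a'|$.

Fix the seeds. The circuit then maps $|x\rangle$ to $|x\rangle\otimes\theta(x)$, where $\theta(x)=\bigotimes_j\chi_{\hat f_j(x)}$. The overlaps $o_j$ of corresponding factors lie in $[0,1]$, so $1-\prod_jo_j\le\sum_j(1-o_j)$. It follows that
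$$\|\theta(x)-\theta(x')\|^2\le\frac{\pi^2}{2}\|\hat f(x)-\hat f(x')\|^2 .$$
Averaging over independent $x,x'$ gives $\mathrm{Var}(\theta)\le(\pi^2/2)\mathrm{Var}(\hat f)$.

By Proposition 2, the damage given the seeds is at most $(\pi/\sqrt2)\sqrt{\mathrm{Var}(\hat f)}$. By (4), the triangle inequality and Jensen's inequality,
$$\mathbb E_{\rm seeds}\sqrt{\mathrm{Var}(\hat f)}\le\sigma+2\sqrt{D/B}.$$
Forgetting the seeds cannot increase the damage, which proves the general bound.

Finally, suppose $\mathcal A$ is $\varepsilon$-DP. Let $x,x'$ differ in one bit, and let $\lambda(y)=\mathbb P(\mathcal A(x')=y)/\mathbb P(\mathcal A(x)=y)$. Then $|\lambda-1|\le e^\varepsilon-1\le2\varepsilon$. For every unit vector $w$, the covariance bound gives
$$\langle w,f(x')-f(x)\rangle=\mathbb E_{y\sim\mathcal A(x)}\big[(\lambda(y)-1)\langle w,y-f(x)\rangle\big]\le2\varepsilon .$$
So $\|f(x')-f(x)\|\le2\varepsilon$. The standard-basis bits of a product state are independent, and the Efron–Stein inequality gives $\mathrm{Var}(f)\le N(2\varepsilon)^2/4=N\varepsilon^2$. For the stated $B$, we also have $2\sqrt{D/B}\le\varepsilon\sqrt N$. The damage is therefore at most $\sqrt2\,\pi\,\varepsilon\sqrt N\le5\varepsilon\sqrt N$. ∎
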